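# The Computational Price of Unknown Importance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate shift, sparse regression is solved at the minimax rate in polynomial time if the importance weights are known. We determine how much computation is needed when they are not. We give a family of estimators whose error decreases with the running time, from polynomial to exponential, and which allow unknown, history-dependent proposals. We then show, by a reduction from sparse PCA with a negative spike, that every point of this trade-off is optimal among all algorithms, unless sparse PCA can be solved faster than conjectured.

## 1 Introduction

Training covariates often come from a proposal $q$ that differs from the target $p$ on which a model will be used. The standard assumption is that the importance weights $dp/dq$ are at most $B$. If the weights are known, rejection sampling turns $n$ labeled points from $q$ into about $m=n/B$ labeled points from $p$. For a $k$-sparse linear model in $\mathbb R^d$ with unit noise and a well-conditioned target, the Lasso then has the minimax squared error $k/m$. We ignore logarithmic factors in this introduction.

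Unfortunately, the proposal is rarely known, and its density cannot be estimated in high dimensions. This has no statistical cost, because best subset selection still has error $k/m$. It does, however, take time $d^k$. The usual analysis of the Lasso gives only $kn/m^2$, which is $B$ times larger. This raises the question of how much computation can substitute for knowledge of the weights.

We answer it at every time scale. For each $1\le D\le k$, we show that time $d^{O(D)}\mathrm{poly}(n)$ suffices for squared error

$$
\rho_D=\min\Big\{1,\ \frac{kn}{m^2},\ \frac km+\frac{k^3}{Dm^2}\Big\}. \tag{1}
$$

Our main result is the converse. Any estimator that runs in this time and improves on $\rho_D$ by a polynomial factor breaks the conjectured time complexity of sparse PCA with a negative spike. The estimator need not be proper, convex, low-degree or based on statistical queries. In the polynomial-time case, the hypothesis we need is the existing assumption of Buhai et al. (2024).

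Subject to these hypotheses, attaining the minimax rate with $k\ll m\ll k^2$ takes time $\exp(k^2/m)$. For large $B$ and $m\ll k^{3/2}$, even consistency takes time $\exp(k^3/m^2)$. Both exponents are tight up to factors $k^{o(1)}$, and both tasks take polynomial time with known weights.

The difficulty in the reduction is that a valid instance contains about $m$ exact draws from $p$, and whoever can locate them can solve it. The reduction must therefore plant these draws, with correct labels, without knowing where they are. We let one part of the unknown spike select them, and use the other part as the regression vector.

### Related Works

Ma et al. (2023) showed that kernel ridge regression is nearly minimax under bounded covariate shift without knowing the weights. Our results give a computational obstruction to the analogous statement for sparsity. Kelner et al. (2023) studied the closely related semi-random model, in which an adversary inspects a well-conditioned design and adds rows to it. Their guarantee allows worst-case noise and is of the order of the noise level, like the first term of (1). Our lower bound carries over to that model, while our algorithm requires that the adversary not see future rows.

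Hardness of ill-conditioned sparse regression was studied by Zhang et al. (2014). Buhai et al. (2024) and Kelner et al. (2024) derived it from negative-spike PCA. Their Gaussian designs do not dominate any multiple of $N(0,I)$, so they do not apply here. Our reduction borrows from Brennan and Bresler (2020) the idea of reshaping a hidden sparse pattern by a linear map. Enumerating part of a spike appears in subexponential algorithms for sparse PCA (Holtzman et al., 2020; Ding et al., 2024).

Weights that control a discrepancy to the target, without evaluating $q$, are used by Huang et al. (2007) and Liu and Lee (2017). From the latter we take the device of analyzing such weights through reference weights that need not be computable. Our selection rule is a form of online thinning (Dwivedi et al., 2019) with an exponential potential (Spencer, 1977). Controlling $k$-sparse directions through $D$-sparse ones comes from the certification of restricted isometries (Koiran and Zouzias, 2014; Ding et al., 2021).

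**Preliminary and Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\varphi$ for the standard normal density, and $\ell=2\log(4dn)$. Inequalities between distributions are inequalities between measures. Running times count real arithmetic operations and draws from explicit one-dimensional distributions. "With high probability" means with probability $1-o(1)$ as $k\to\infty$.

## 2 Background: Covariate Shift and Negative-Spike PCA

We observe $(x_t,y_t)\in\mathbb R^d\times\mathbb R$ for $t=1,\dots,n$, where

$$
x_t\sim q_t,\qquad q_t\ge p/B,\qquad y_t=\langle\beta,x_t\rangle+\xi_t. \tag{2}
$$

The vector $\beta$ has at most $k$ nonzero entries. The unknown proposal $q_t$ may depend on all earlier observations. Given these and $x_t$, the noise satisfies $\mathbb E e^{\theta\xi_t}\le e^{\theta^2\sigma^2/2}$ for all $\theta$, where $\sigma>0$. We put $m=n/B$ and $\Sigma=\mathbb E_p[xx^\top]$.

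**Assumption 2.1.** There is a constant $\kappa\ge1$ such that, for $x\sim p$:

1. $\mathbb E\exp(\langle x,v\rangle^2/\kappa)\le2$ for every unit vector $v$.
2. $\langle x,v\rangle$ has a density bounded by $\kappa$ for every unit vector $v$.
3. $\mathbb E Q(x)^4\le\kappa(\mathbb E Q(x)^2)^2$ for every polynomial $Q$ of degree at most two.

This holds for $N(0,I)$ with $\kappa=81$. By the moment bounds of Carbery and Wright (2001), it also holds for isotropic sub-Gaussian log-concave targets. It implies $(12\kappa^2)^{-1}I\preceq\Sigma\preceq\kappa I$, so $\|\hat\beta-\beta\|^2$ is equivalent to the excess risk under $p$. The estimator knows $k$, $\sigma$, $\kappa$ and $\Sigma$.

We now describe the source of hardness. Let $s$ be uniform among the vectors in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries. The problem $\mathrm{SPCA}(k,d,N)$ is to decide whether $N$ independent samples come from

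$$
N(0,I)\qquad\text{or}\qquad N\Big(0,\ I-\frac{ss^\top}{k+1}\Big)=N\big(0,(I+ss^\top)^{-1}\big).
$$

A test *solves* the problem if both error probabilities tend to zero.

**Assumption 2.2.** Fix $c\in[0,1)$, and let $D=\lceil k^c\rceil$ and $d=\lfloor k^2/D\rfloor$. For every fixed $\delta>0$, $\mathrm{SPCA}(k,d,\lfloor k^{-\delta}d\rfloor)$ cannot be solved in time $\exp(Dk^{o(1)})$.

For $c=0$ this follows from the assumption of Buhai et al. (2024), namely that $o(\min\{d,k^{2-\delta}\})$ samples force time $d^{k^{\Omega(1)}}$. They use the same spike strength. Their prior reveals one coordinate of the spike, which a random signed permutation hides. For $c>0$ the assumption expresses the prediction that $N\ll d$ samples require time roughly $\exp(k^2/N)$ (Ding et al., 2021, 2024). Appendix D verifies the corresponding low-degree bound at our parameters.

## 3 Sparse Moment Weights

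We look for weights under which the sample has approximately the second moments of $p$ in sparse directions. Fix $1\le D\le k$ and define

$$
\mathcal N=\big\{u\in(2\sqrt D)^{-1}\mathbb Z^d:\ \|u\|_0\le D,\ \|u\|\le1\big\}.
$$

For $u,u'\in\mathcal N$, the function $f_{u,u'}(x)=\langle u,x\rangle\langle u',x\rangle-u^\top\Sigma u'$ has mean zero under $p$. We measure the discrepancy of a weighted sample by

$$
\mathbb D(w)=\frac1\lambda\log\sum_{u,u'\in\mathcal N}\exp\Big(\lambda\sum_tw_tf_{u,u'}(x_t)\Big),
\qquad \lambda=\frac{D}{10^5\kappa^5k}.
$$

Starting from $w=0$, we process the points in order and set

$$
w_t=\begin{cases}1&\text{if this increases }\mathbb D\text{ by at most }32\kappa^3\lambda,\\0&\text{otherwise.}\end{cases} \tag{3}
$$

Write $M=\sum_tw_t$ and $\Gamma=\sum_tw_tx_tx_t^\top$, and let $\mathcal C=\{v:\|v\|=1,\ \|v\|_1\le4\sqrt k\}$. The following bound explains the choice of discrepancy.

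**Proposition 3.1.** *We have $|\mathcal N|\le(16d)^D$. For any weights, any $v\in\mathcal C$ and any coordinate $j$,*

$$
|v^\top(\Gamma-M\Sigma)v|\le\frac{100k}{D}\,\mathbb D(w),\qquad |\Gamma_{jj}-M\Sigma_{jj}|\le4\,\mathbb D(w).
$$

**Remark.** i) The weights take time $n\,d^{O(D)}$ to compute. They use neither the labels, the proposals, nor $B$.

ii) A small discrepancy alone is not enough. At the level $\mathbb D\approx\sqrt{MD}$ of an exact sample from $p$, the first bound is informative only if $M\gtrsim k^2/D$. Rule (3) has a second property which covers smaller $M$: whatever the past, it accepts a fresh draw from $p$ with constant probability.

### 3.1 Application to Regression

We combine the weights with a constrained Lasso.

> **Algorithm 1: Regression with Sparse Moment Weights**
>
> 1. Compute $w_1,\dots,w_n$ by (3), and put $\mu=4\sigma\sqrt{\kappa M\ell}$.
> 2. Return a minimizer $\hat\beta$ of $\frac12\sum_tw_t(y_t-\langle\beta',x_t\rangle)^2+\mu\|\beta'\|_1$ subject to $\max_t|y_t-\langle\beta',x_t\rangle|\le\sigma\sqrt{2\ell}$. Return zero if the constraint is infeasible.

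Since (2) allows dependence on past labels, the data may come from an unlogged adaptive policy that explores according to $p$ with probability at least $1/B$.

### 3.2 Convergence Rate

**Theorem 3.2.** *Under (2) and Assumption 2.1, there is a constant $C$ depending only on $\kappa$ such that the following holds. If $m\ge Ck\ell$, then with probability at least $1-1/(dn)$,*

$$
\|\hat\beta-\beta\|^2\le C\sigma^2\ell\,\min\Big\{1,\ \frac{kn}{m^2},\ \frac km+\frac{k^3\ell}{Dm^2}\Big\}\le C\sigma^2\ell^2\rho_D.
$$

The proof is in Appendix B. The error of the weighted Lasso is of order $\sigma^2kM/\gamma_*^2$, where $\gamma_*=\min_{v\in\mathcal C}v^\top\Gamma v$. Comparing $w$ with the unavailable rejection-sampling weights gives $\gamma_*\gtrsim m$. Proposition 3.1 gives $M\lesssim\gamma_*+k^2/D$. The last term of (1) follows from these two inequalities.

## 4 Optimality at Every Running Time

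The lower bound already holds for a Gaussian target, Gaussian noise and independent samples from a fixed proposal.

**Theorem 4.1.** *Fix $a>1$, $b>0$, $c\in[0,1)$ and $\gamma>0$. Let*

$$
m=\lceil k^a\rceil,\quad B=\lceil k^b\rceil,\quad n=mB,\quad D=\lceil k^c\rceil,\quad d=\lfloor k^2/D\rfloor,
$$

*let $p=N(0,I_d)$, and let the noise be independent $N(0,1)$. Suppose an estimator runs in time $T\ge1$ on $n$ independent samples and satisfies*

$$
\mathbb P\big(\|\hat\beta-\beta\|^2\le k^{-\gamma}\rho_D\big)\ge2/3 \tag{4}
$$

*for all large $k$, all $q\ge p/B$ and all $k$-sparse $\beta$. Then $a<2-c$, and for some $\delta'>0$, $\mathrm{SPCA}(k,d,\lfloor k^{-\delta'}d\rfloor)$ can be solved in time $d^{O(D)}T$.*

*In particular, under Assumption 2.2, no estimator with $T\le\exp(Dk^{o(1)})$ satisfies (4).*

The proof is in Appendix C. We split the coordinates of a PCA sample into blocks $I$ and $J$. By mixing its rows, we obtain covariates whose projections on the direction of $s_I$ are approximately $As_J$, where $A$ is any matrix of small enough norm. We draw $A$ so that few of its entries are large. A row then has a large projection only if one of those entries meets the unknown support of $s_J$. These rows contain the hidden draws from $p$.

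The labels are drawn first. In a Gaussian linear model, conditioning on a label exponentially tilts the law of the projection. For a compound Poisson law, the tilt just multiplies the jump intensity, so it can be shared among the entries of a row of $A$ without knowing the support of $s_J$.

The remaining obstacle is that random signs in $s_J$ cancel the odd part of the tilt. We enumerate $D$ coordinates of $s$ and use them to guess the other signs slightly better than chance. We then amplify the odd part by the inverse of this advantage. The enumeration takes time $d^{O(D)}$, and the resulting bound matches (1).

## 5 Conclusion

For sparse regression with unknown importance weights, time $d^{O(D)}\mathrm{poly}(n)$ yields squared error $\rho_D$, up to logarithms. This guarantee is unconditional. Its optimality is conditional on the hardness of negative-spike PCA and holds up to factors $k^{o(1)}$. We leave open whether the same lower bound follows from the planted clique conjecture.

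# Appendix

## A The Sparse Moment Discrepancy

*Proof of Proposition 3.1.* If $u\in\mathcal N$, then $2\sqrt D\,u$ is an integer vector with $\ell_1$ norm at most $2D$. On a given set of $D$ coordinates there are at most $2^D\binom{3D}{D}\le16^D$ such vectors. Hence $|\mathcal N|\le(16d)^D$.

Rounding a $D$-sparse vector of norm at most one toward zero gives an element of $\mathcal N$ and a $D$-sparse remainder of norm at most $1/2$. Iterating on the doubled remainder shows that the vector lies in $2\,\mathrm{conv}(\mathcal N)$. In particular, so does each coordinate vector.

Sort the entries of $v\in\mathcal C$ by magnitude and split them into blocks of size $D$. The norms of the blocks sum to at most $1+\|v\|_1/\sqrt D\le5\sqrt{k/D}$. Thus $v\in10\sqrt{k/D}\,\mathrm{conv}(\mathcal N)$.

Since $\mathcal N=-\mathcal N$, we have $|u^\top(\Gamma-M\Sigma)u'|\le\mathbb D(w)$ for all $u,u'\in\mathcal N$. Both bounds follow by bilinearity. ∎

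## B Convergence Rate

In this section, constants depend only on $\kappa$.

### Step 1: Accepting draws from the target

**Lemma B.1.** *Given any past, rule (3) accepts a fresh $x\sim p$ with probability at least $1/(8\kappa)$.*

*Proof.* Let $\pi_{u,u'}$ be the probabilities proportional to the current summands of $\mathbb D$. Adding $x$ increases $\mathbb D$ by

$$
\frac1\lambda\log\sum\pi_{u,u'}e^{\lambda f_{u,u'}(x)}\le Q(x)+\frac{E(x)}\lambda,
$$

where $Q=\sum\pi_{u,u'}f_{u,u'}$ and $E=\sum\pi_{u,u'}(e^{\lambda f_{u,u'}}-1-\lambda f_{u,u'})\ge0$.

The quadratic $Q$ has mean zero. By Hölder's inequality and Assumption 2.1(3), followed by Cauchy–Schwarz,

$$
\mathbb EQ^2/\kappa\le(\mathbb E|Q|)^2=4\big(\mathbb E[|Q|1_{Q\le0}]\big)^2\le4\,\mathbb EQ^2\;\mathbb P(Q\le0).
$$

So $\mathbb P(Q\le0)\ge1/(4\kappa)$. This also holds if $\mathbb EQ^2=0$.

Assumption 2.1(1) gives $\mathbb Ee^{|\langle u,x\rangle\langle u',x\rangle|/\kappa}\le2$ and $|u^\top\Sigma u'|\le\kappa\log2$. Hence $\mathbb Ee^{|f_{u,u'}|/\kappa}\le4$. As $\lambda\kappa\le1$, the power series gives $e^{\lambda f}-1-\lambda f\le\lambda^2\kappa^2e^{|f|/\kappa}$, so $\mathbb EE\le4\kappa^2\lambda^2$. By Markov's inequality, $\mathbb P(E>32\kappa^3\lambda^2)\le1/(8\kappa)$. Subtracting the two probabilities proves the claim. ∎

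### Step 2: Comparing with reference weights

**Lemma B.2.** *Let $\eta=1/(512\kappa^2)$ and $m\ge Ck\ell$. With probability at least $1-3e^{-\ell}$, for every $v\in\mathcal C$ there are at least $m/(32\kappa)$ indices $t$ with $w_t=1$ and $|\langle x_t,v\rangle|>\eta$.*

*Proof.* Write $q_t=B^{-1}p+(1-B^{-1})r_t$. We can generate the data from mutually independent $w_t^*\sim\mathrm{Bernoulli}(1/B)$ and $z_t\sim p$, taking $x_t=z_t$ if $w_t^*=1$ and $x_t\sim r_t$ otherwise.

By Lemma B.1, $\sum_tw_t^*w_t$ stochastically dominates $\mathrm{Binomial}(n,1/(8\kappa B))$. Chernoff bounds show that, with probability at least $1-2e^{-\ell}$,

$$
\sum_tw_t^*w_t\ge\frac m{16\kappa},\qquad\sum_tw_t^*\le2m. \tag{5}
$$

We next use the small-ball method (Mendelson, 2015). Let $h$ equal one on $[-\eta,\eta]$, vanish outside $[-2\eta,2\eta]$, and be linear in between. Then $\mathbb Eh(\langle z_t,v\rangle)\le4\kappa\eta$.

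Condition on any $w^*$ with $\sum_tw_t^*\le2m$. By symmetrization and contraction, with independent random signs $\epsilon_t$,

$$
\mathbb E\sup_{v\in\mathcal C}\sum_tw_t^*\big(h(\langle z_t,v\rangle)-\mathbb Eh(\langle z_t,v\rangle)\big)
\le\frac{8\sqrt k}\eta\,\mathbb E\Big\|\sum_t\epsilon_tw_t^*z_t\Big\|_\infty=O(\sqrt{mk\ell}).
$$

By the bounded differences inequality, the supremum exceeds its mean by $\sqrt{m\ell}$ with probability at most $e^{-\ell}$. Outside this event, every $v\in\mathcal C$ satisfies

$$
\sum_tw_t^*1\{|\langle z_t,v\rangle|\le\eta\}\le8\kappa\eta m+O(\sqrt{mk\ell})\le\frac m{32\kappa}.
$$

Subtract this from the first bound in (5). ∎

### Step 3: Bounding the error

*Proof of Theorem 3.2.* Work on the event of Lemma B.2, on which $M\ge m/(32\kappa)$ and $\gamma_*\ge\eta^2m/(32\kappa)$. Rule (3) guarantees

$$
\mathbb D(w)\le\frac{2\log|\mathcal N|}\lambda+32\kappa^3\lambda M\le O(k\ell)+\frac{32DM}{10^5\kappa^2k}.
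$$

Proposition 3.1 and the bounds on $\Sigma$ then give

$$
\gamma_*\ge\frac M{24\kappa^2}-O\Big(\frac{k^2\ell}D\Big),\qquad\max_j\Gamma_{jj}\le2\kappa M, \tag{6}
$$

where the second inequality uses $m\ge Ck\ell$.

Let $U=\sum_tw_t\xi_tx_t$. Since $w_t$ depends only on $x_1,\dots,x_t$, we have $\mathbb E\exp(\theta U_j-\theta^2\sigma^2\Gamma_{jj}/2)\le1$ for every $\theta$. So for each $j$ and each integer $1\le M'\le n$,

$$
\mathbb P\big(|U_j|>2\sigma\sqrt{\kappa M'\ell},\ \Gamma_{jj}\le2\kappa M'\big)\le2e^{-\ell}.
$$

Also $\mathbb P(\max_t|\xi_t|>\sigma\sqrt{2\ell})\le2ne^{-\ell}$. We may therefore assume that $\|U\|_\infty\le\mu/2$ and that $\beta$ is feasible. The total failure probability is at most $(3+2dn+2n)e^{-\ell}\le1/(dn)$.

Put $\Delta=\hat\beta-\beta$ and $S=\mathrm{supp}(\beta)$, and assume $\Delta\ne0$. Comparing objective values gives

$$
\Delta^\top\Gamma\Delta\le3\mu\|\Delta_S\|_1-\mu\|\Delta_{S^c}\|_1.
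$$

Thus $\Delta/\|\Delta\|\in\mathcal C$, and $\|\Delta\|^2\le9\mu^2k/\gamma_*^2=144\kappa\sigma^2k\ell M/\gamma_*^2$. Using $M\le n$, (6) and $\gamma_*=\Omega(m)$,

$$
\frac M{\gamma_*^2}=O\Big(\min\Big\{\frac n{m^2},\ \frac1m+\frac{k^2\ell}{Dm^2}\Big\}\Big).
$$

This proves the last two terms of the bound. For the first, Lemma B.2 supplies an index with $|\langle x_t,\Delta\rangle|>\eta\|\Delta\|$. Feasibility of $\beta$ and $\hat\beta$ gives $|\langle x_t,\Delta\rangle|\le2\sigma\sqrt{2\ell}$, so $\|\Delta\|^2\le8\sigma^2\ell/\eta^2$. ∎

## C Proof of Theorem 4.1

### C.1 The case $a\ge2-c$

Here $\rho_D\le2k/m$, and we show that (4) is impossible at any running time. Let $q$ draw from $p$ with probability $1/B$ and return zero otherwise. Draw the first $k$ coordinates of $\beta$ from $N(0,I_k/m)$ and set the others to zero.

The posterior is Gaussian with precision $mI+X_k^\top X_k$, where $X_k$ holds the first $k$ columns of the design. With high probability, $X_k$ has at most $2m$ nonzero rows and $\|X_k\|^2\le9m$. By Anderson's inequality, any estimator then satisfies

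$$
\mathbb P\big(\|\hat\beta-\beta\|^2\le k/(20m)\big)\le\mathbb P(\chi_k^2\le k/2)+o(1)=o(1).
$$

This contradicts (4).

### C.2 The case $a<2-c$

Define

$$
e_0=\min\{b,\ 2-a-c,\ a-1\},\qquad\delta=\min\{e_0,\gamma\}/8,\qquad n_*=\min\{n,\ k^2/D,\ m^2/k\},
$$

$$
N=\lfloor k^{-\delta}d\rfloor,\qquad\varepsilon=k^{2\delta}\frac m{n_*},\qquad R^2=k^{-7\delta}\frac{kn_*}{m^2},\qquad L=\lceil\log k\rceil.
$$

We have $n_*/m\asymp k^{e_0}$ and $0<e_0\le(1-c)/2$. Hence, for large $k$,

$$
k^{-1/2}\le\varepsilon\le k^{-2\delta},\qquad R\le k^{-3\delta},\qquad N\ge k^{1+\delta},\qquad k^{-\gamma}\rho_D=o(R^2). \tag{7}
$$

The last relation uses $\rho_D\le2kn_*/m^2$ and $7\delta<\gamma$.

Let $J$ be the first $\lfloor N/16\rfloor$ coordinates and $I$ the rest. Steps 1–3 concern the planted distribution. The number $K=\|s_J\|^2$ is hypergeometric, so $K\asymp k^{1-\delta}$ with high probability. We fix such an $s$.

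The precision matrix is $I+ss^\top$. Therefore, for any partition $(E,F)$ of the coordinates, a planted sample $h$ satisfies

$$
h_F\mid h_E\ \sim\ N\Big(-\frac{\langle s_E,h_E\rangle}{1+\|s_F\|^2}\,s_F,\ \ I-\frac{s_Fs_F^\top}{1+\|s_F\|^2}\Big). \tag{8}
$$

### Step 1: Biasing the signs

Take a batch $H'\in\mathbb R^{N\times d}$ of samples. Let $g\in\{0,\pm1\}^d$ have $D$ nonzero entries, all in $I$. Compute

$$
\zeta=H'g,\qquad r=-H'^\top\zeta/\|\zeta\|.
$$

In the batches used in Step 3, we multiply column $j\in J$ by $\mathrm{sign}(r_j)$. This replaces $s_j$ by $\tilde s_j=s_j\,\mathrm{sign}(r_j)$ and leaves $s_I$ unchanged.

**Lemma C.1.** *If $g$ agrees with $s$ on the support of $g$, then $K':=\sum_{j\in J}\tilde s_j\ge k^{1-2\delta}$ with high probability.*

*Proof.* Let $E$ be the support of $g$ and $F$ its complement. The entries of $\zeta$ are independent centered Gaussians with variance $D-D^2/(k+1)$. So with high probability,

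$$
\tau:=\frac{\|\zeta\|}{1+k-D}=(1+o(1))k^{-\delta/2}.
$$

Condition on the columns in $E$. By (8), $r_F$ is Gaussian with mean $\tau s_F$ and covariance $I-s_Fs_F^\top/(1+k-D)$. For an auxiliary independent $\xi\sim N(0,1)$, the vector

$$
Z=r_F-\tau s_F+\frac{\xi\,s_F}{\sqrt{1+k-D}}
$$

is therefore standard Gaussian.

With high probability $|\xi|/\sqrt{1+k-D}\le\tau/2$. Then $\tilde s_j\ge\mathrm{sign}(s_jZ_j+\tau/2)$ for all $K$ indices $j\in J$ with $s_j\neq0$. The latter signs are independent and have mean at least $\tau/3$. Since $\tau^2K\to\infty$, Hoeffding's inequality gives $K'\ge\tau K/4\ge k^{1-2\delta}$ with high probability. ∎

We condition on this event. The constructions below use the integers $K$ and $K'$, which we enumerate in Step 4, but nothing else about $s$. Put

$$
v=\frac{s_I}{\sqrt{k-K}},\qquad\omega=\frac1{1+k-K},\qquad\chi=\omega\sqrt{k-K}\asymp k^{-1/2}.
$$

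Note that $\omega\le\varepsilon$ for large $k$. We also regard $v$ as a vector of $\mathbb R^d$.

### Step 2: Constructing the regression instance

Let $\Lambda(dz)=\varepsilon\varphi(z)1\{|z|\le2L\}\,dz$. For a finite measure $\Lambda'$, write $\mathrm{CP}(\Lambda')$ for the law of the sum of the points of a Poisson process with intensity $\Lambda'$.

The symmetric law $G=N(0,\omega)*\mathrm{CP}(\Lambda)$ has cumulant generating function

$$
\psi(t)=\omega t^2/2+\int(e^{tz}-1)\,\Lambda(dz).
$$

On $|t|\le2$, this is nonnegative and uniformly $o(1)$. Comparing cumulant generating functions shows that the tilted law $e^{tz-\psi(t)}G(dz)$ equals

$$
G_t=N(\omega t,\omega)*\mathrm{CP}(e^{tz}\Lambda). \tag{9}
$$

Define a joint law of $(z,y)$ by

$$
P(dz,dy)=Z_0^{-1}\,1\{|y|\le L\}\,\varphi(y)\,e^{Ryz}\,G(dz)\,dy.
$$

The marginal density of $y$ is $Z_0^{-1}\varphi(y)e^{\psi(Ry)}$ on $[-L,L]$, so $Z_0=1+o(1)$. Given $y$, the law of $z$ is $G_{Ry}$.

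**Lemma C.2.** *There is a probability measure $\nu\ge(\varepsilon/25)N(0,1)$ such that $P$ is within total variation $o(k^{-3})$ of the law of $(z,Rz+\xi)$, where $z\sim\nu$ and $\xi\sim N(0,1)$ are independent.*

*Proof.* We have $\varphi(y)e^{Ryz}=\varphi(y-Rz)e^{R^2z^2/2}$. Thus, under $P$, the law of $y$ given $z$ is $N(Rz,1)$ conditioned on $[-L,L]$. The marginal of $z$ is

$$
\nu_0(dz)=Z_0^{-1}e^{R^2z^2/2}\,\mathbb P(|Rz+\xi|\le L)\,G(dz).
$$

Moreover $\mathbb E_P[e^{|z|}\mid y]\le e^{\psi(Ry+1)}+e^{\psi(Ry-1)}\le3$. Removing the conditioning on $[-L,L]$, while keeping the marginal $\nu_0$, therefore changes the joint law by at most

$$
\nu_0\big(|z|>L/(2R)\big)+\mathbb P(|\xi|>L/2)\le3e^{-L/(2R)}+2e^{-L^2/8}=o(k^{-3}).
$$

For $|z|\le L$ and $|z'|\le1/L$ we have $\varphi(z-z')\ge e^{-2}\varphi(z)$. The law $N(0,\omega)$ gives mass $1-o(1)$ to $[-1/L,1/L]$. So the event of exactly one Poisson point contributes a density of at least $\varepsilon\varphi/10$ to $G$ on $[-L,L]$. On this interval, $\nu_0\ge G/2$.

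Let $t_0=\mathbb P(|\xi|>L)=o(k^{-3})$. The measure $\nu=(1-t_0)\nu_0+\varphi(z)1\{|z|>L\}\,dz$ has the required properties. ∎

Let $q_1$ be the law of $zv+(I-vv^\top)x'$, with $z\sim\nu$ and $x'\sim N(0,I_d)$ independent. Then $q_1\ge(\varepsilon/25)p$. Put $\alpha=25/(\varepsilon B)=25k^{-2\delta}n_*/n\le1$, and let $q_0$ be the point mass at zero. Our instance is

$$
q=\alpha q_1+(1-\alpha)q_0,\qquad\beta=Rv. \tag{10}
$$

It satisfies $q\ge p/B$, and $\beta$ is $k$-sparse.

### Step 3: Sampling the instance without knowing $v$

**Lemma C.3.** *Given $K$, $K'$ and a fresh sign-adjusted batch $H$ of $N$ planted samples, one can generate in polynomial time a dataset within total variation $o(1)$ of $n$ independent labeled samples from (10).*

*Proof.* Mark each of the $n$ positions as active with probability $\alpha$. Inactive positions receive $x=0$ and $y\sim N(0,1)$. With high probability, the number $n_0$ of active positions satisfies

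$$
n_0\le50m/\varepsilon=50k^{-2\delta}n_*\le N/2.
$$

Condition on such an active set, and draw its labels $y_i$ independently from the $y$-marginal of $P$.

*The matrix $A$.* For $|t|\le RL$ define

$$
\Lambda_t(dz)=\Big(\frac{\cosh(tz)}K+\frac{\sinh(tz)}{K'}\Big)\Lambda(dz).
$$

On the support of $\Lambda$, (7) and Lemma C.1 give $|\tanh(tz)|\le|tz|\le2RL^2\le K'/K\le1$. Hence $0\le\Lambda_t\le4\Lambda/K$. Given the labels, draw independent entries

$$
A_{ij}\sim\frac{\omega Ry_i}{K'}+\mathrm{CP}(\Lambda_{Ry_i}),\qquad i\le n_0,\ j\in J.
$$

The vector $\tilde s_J$ has $(K+K')/2$ entries equal to $1$ and $(K-K')/2$ entries equal to $-1$. Negating a compound Poisson variable reflects its intensity, and

$$
\tfrac{K+K'}2\,\Lambda_t(dz)+\tfrac{K-K'}2\,\Lambda_t(-dz)=e^{tz}\Lambda(dz).
$$

Consequently, wherever the nonzero entries of $\tilde s_J$ lie,

$$
(A\tilde s_J)_i\mid y_i\ \sim\ \omega Ry_i+\mathrm{CP}(e^{Ry_iz}\Lambda). \tag{11}
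$$

*The norm of $A$.* Condition on the labels. With $t=Ry_i$,

$$
|\mathbb EA_{ij}|=\frac1{K'}\Big|\omega t+\int z\sinh(tz)\,\Lambda(dz)\Big|\le\frac{3\varepsilon RL}{K'},
\qquad\mathrm{Var}(A_{ij})\le\frac{4\varepsilon}K.
$$

Since $m\varepsilon R^2=k^{1-5\delta}$ and $K'\ge k^{1-2\delta}$,

$$
\|\mathbb EA\|^2\le n_0N\Big(\frac{3\varepsilon RL}{K'}\Big)^2=O\big(L^2k^{-\delta}N/k\big).
$$

For the centered part we use the following case of Tropp (2016, Theorem I). If $W$ has independent centered entries of variance at most $V$, and at most $N$ rows and columns, then

$$
\mathbb E\|W\|^2=O\big(NV\log N+\log^2N\cdot\mathbb E\max_{ij}W_{ij}^2\big).
$$

Take $W=A-\mathbb EA$. Then $|W_{ij}|\le2L(P_{ij}+1)$, where $P_{ij}$ is a Poisson count of mean at most one. There are at most $k^4$ entries, so $\mathbb E\max W_{ij}^2=O(L^4)$. By (7),

$$
\mathbb E\|W\|^2=O(LN\varepsilon/K+L^6)=o(N/k).
$$

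Thus $\|A\|^2=o(N/k)$ with high probability.

*Mixing the rows.* The rows of $H_J$ are Gaussian with covariance at least $I/2$, and $|J|\le N/16$. So the least singular value of $H_J$ is at least $\sqrt N/3$ with high probability. It follows that, with high probability,

$$
O_1=-\chi^{-1}A(H_J^\top H_J)^{-1}H_J^\top
$$

has norm at most one. We abort if this fails.

Since $n_0\le N-|J|$, we can compute from $H_J$ a matrix $O_2\in\mathbb R^{n_0\times N}$ with orthonormal rows and $O_2H_J=0$. Then $O_1O_2^\top=0$, and the matrix

$$
O_*=O_1+(I-O_1O_1^\top)^{1/2}O_2
$$

satisfies $O_*O_*^\top=I$ and $O_*H_J=-A/\chi$. For the active covariates, we output $O_*H_I$ on the coordinates in $I$, and fresh standard Gaussians on the coordinates in $J$.

By (8), $H_I=-\chi H_J\tilde s_Jv^\top+Z$. Here $Z$ is independent of $(H_J,A,y)$ and has independent rows with law $N(0,I-(1-\omega)vv^\top)$. Hence

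$$
O_*H_I=A\tilde s_Jv^\top+O_*Z.
$$

Both $O_*$ and the abort event are determined by $(H_J,A)$. Given $(H_J,A,y)$, the rows of $O_*Z$ are independent with the same law as those of $Z$.

The output can therefore be coupled, outside the abort event, with $A\tilde s_Jv^\top+Z'$, where $Z'$ has such rows and is independent of $(A,y)$. In this ideal dataset the labeled rows are independent. Their components orthogonal to $v$ are standard Gaussian and independent of $(\langle x_i,v\rangle,y_i)$. By (9) and (11), the pair $(\langle x_i,v\rangle,y_i)$ has law exactly $P$. Since $n_0\le k^2$, Lemma C.2 completes the proof. ∎

### Step 4: Building the test

Use one batch of $N$ samples for Step 1, $L$ independent batches for Step 3, and one unmodified batch for validation. For large $k$, the total $(L+2)N$ is at most $\lfloor k^{-\delta/2}d\rfloor$.

Enumerate all vectors $g$ of Step 1 and all integers $1\le K'\le K<k$. For each choice and each of the $L$ batches, run Step 3, skipping the attempt if it is undefined or aborts. Then run the estimator for at most $T$ steps. Normalize its nonzero outputs to obtain a list of at most $(2d)^Dk^2L$ unit vectors.

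Declare "planted" if some vector $\hat v$ in the list satisfies $N^{-1}\sum_i\langle h_i,\hat v\rangle^2\le1/2$ on the validation batch. The total running time is $d^{O(D)}T$.

*Under the null,* the list is independent of the validation batch. Each candidate passes with probability $\mathbb P(\chi_N^2\le N/2)\le e^{-N/16}$. By (7), $N\gg D\log k$, so a union bound shows that the error probability tends to zero.

*Under the planted distribution,* fix a vector $g$ that agrees with $s$ on its support, and take the corresponding true values of $K$ and $K'$. Lemma C.1 holds with high probability. By Lemma C.3, (4) and (7), each of the $L$ batches then independently yields $\|\hat\beta-Rv\|=o(R)$ with probability at least $2/3-o(1)$.

So with high probability the list contains a vector with $\|\hat v-v\|=o(1)$. Since $\langle v,s\rangle^2=k-K=(1-o(1))k$, the variance of $\langle h_i,\hat v\rangle$ is

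$$
1-\frac{\langle\hat v,s\rangle^2}{k+1}=o(1).
$$

This candidate passes with high probability, by Markov's inequality. The theorem follows with $\delta'=\delta/2$. ∎

## D Low-Degree Evidence for Assumption 2.2

This section is not used in the preceding proofs. It specializes the standard low-degree calculation to our parameters.

**Proposition D.1.** *In the setting of Assumption 2.2, let $0<\delta<1-c$ and $N\le k^{-\delta}d$. The projection of the likelihood ratio onto polynomials of degree at most $r=Dk^{\delta/2}$ has squared norm $1+o(1)$ under the null.*

*Proof.* By the spiked Wishart formula of Bandeira et al. (2020), the squared norm equals

$$
\sum_{0\le j\le r/2}\binom{N/2+j-1}{j}\,\mathbb E\Big(\frac{\langle s,s'\rangle}{k+1}\Big)^{2j},
$$

where $s'$ is an independent copy of $s$.

Let $Y$ be the size of the intersection of their supports. Given $Y$, the inner product is a sum of $Y$ independent signs, so its $2j$-th moment is at most $2^jj!\,Y^j$. The factorial moments of $Y$ are at most those of a Poisson variable with mean $k^2/d$, which gives $\mathbb EY^j\le(k^2/d+j)^j$.

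The binomial coefficient is at most $(N/2+j)^j/j!$. Hence the $j$-th term is at most $[(N+r)(1/d+r/k^2)]^j$, and the quantity in brackets is $o(1)$. ∎
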